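# An interior-point algorithm for $P_*(\kappa)$-linear complementarity problems with a combinatorial iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an interior-point algorithm that solves a $P_*(\kappa)$-Linear Complementarity Problem (LCP) exactly, given $\kappa$ and a feasible point near the central path. It takes $O((1+\kappa)\sqrt n\,\ell\log((1+\kappa)n))$ Newton steps. Here $\ell\le n2^{n-1}$, and for a nondegenerate problem $\ell$ is at most the total number of edges of the $n$ almost complementary pivot paths that end at the solution. The algorithm also satisfies a Vavasis–Ye type bound that depends on the matrix and $\kappa$ alone. As an application, we obtain a strongly polynomial algorithm, which needs no starting point, for separable convex quadratic programs with integer data and at most two nonzero constraint coefficients per variable. This class contains generalized flows with convex quadratic costs.

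*Keywords:* linear complementarity problem, interior-point methods, complementary pivoting, strongly polynomial algorithm, generalized flows.

*AMS Subject Classification:* 90C51, 90C33, 90C20.

## 1 Introduction

Since the work of Karmarkar [14], most iteration bounds for Interior Point Methods (IPMs) have been products of two factors. The first is the cost of reducing the barrier parameter by a constant ratio. The second is the number of such reductions. This paper concerns the second factor for the problem

$$s=Mx+q,\qquad (x,s)\ge0,\qquad xs=0, \tag{1}$$

where $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $n\ge2$.

**Definition 1.** For $\kappa\ge0$, $M$ is a $P_*(\kappa)$-matrix if $x^TMx\ge-4\kappa\sum_i\max\{x_i(Mx)_i,0\}$ for all $x\in\mathbb R^n$.

Kojima et al. [16] obtained $O((1+\kappa)\sqrt n)$ for the first factor. Kernel functions [3, 19] bring large-update methods close to this value. In particular, Fathi-Hafshejani, Mansouri and Peyghami [7] reach accuracy $\epsilon$ in $O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$ iterations with a trigonometric kernel. Recently Ma, Végh and Vladu [18] reduced the first factor to $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$. When an exact solution is wanted, the second factor in these results is a bit length or, as in [13], the logarithm of a condition number of $(M,q)$.

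The test problems of [7] include the matrices of Murty and Fathi, which were designed to make pivoting methods slow. This suggests the opposite comparison. Lemke's method [17] is exact, and its pivot count has a bound that does not involve the size of the data. Can an IPM for (1) have such a bound too?

For Linear Optimization (LO) much is known. Vavasis and Ye [21] gave a bound that depends only on the constraint matrix, and Dadush et al. [4] made it scaling invariant. Allamigeon et al. [2] bounded an IPM by the straight-line complexity of the central path, and hence by the lengths of certain simplex paths. This led to a strongly polynomial algorithm for LO with two nonzeros per column [5]; see also [6]. Beyond LO, dependence on $q$ can be removed for integer matrices by non-interior techniques [8, 10]. Végh [22] gave a strongly polynomial algorithm for ordinary flows with separable convex quadratic costs.

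Straight lines do not suffice for (1). For $M=\operatorname{diag}(1,0)$ and $q=(0,1)$ the central path is $x(\mu)=(\sqrt\mu,\mu)$. A segment in a fixed wide neighborhood of this parabola reduces $\mu$ by only a bounded ratio, so the straight-line complexity is infinite.

In this paper we introduce a step along a parabola, whose length comes from a ratio test in a simplex tableau. The parameter $\sqrt\mu$ is familiar from the local analysis of degenerate LCPs [20]; we use it along the whole path. Given $\kappa$ and a nearly central starting point, the resulting algorithm has the following properties.

* Its iteration count is bounded in terms of $n$ particular complementary pivot paths (Theorem 2).
* It matches the progress of every polygonal curve in a wide neighborhood, up to a factor $(1+\kappa)n^{3/2}$ and a logarithm (Theorem 3).
* It has an iteration bound that is independent of $q$ (Theorem 4).

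These results extend the main theorems of [2, 4, 21] from LO to $P_*(\kappa)$-LCPs, and so to convex quadratic optimization. We then prove that separable convex quadratic programs with integer data and two nonzeros per column are solvable in strongly polynomial time (Theorem 5). This class contains both the linear programs of [5] and the quadratic flow problems of [22]. To our knowledge all four results are new.

Section 2 relates the central path to pivot paths. Section 3 defines the new step, Section 4 estimates its length, and Section 5 derives the iteration bounds. Section 6 treats rational arithmetic and Section 7 contains the application. Section 8 concludes.

Products, quotients, powers, maxima and minima of vectors are taken coordinatewise. The all-one vector is $\mathbf e$, and $\|\cdot\|$ is the 2-norm. We write $a\sim_c a'$ if $a\le ca'$ and $a'\le ca$. We put $\bar\kappa=1+4\kappa$ and $z=(x,s)\in\mathbb R^{2n}$. The index complementary to $j$ is $\bar j$. Sections 2–5 use exact real arithmetic with square roots.

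## 2 Central path and almost complementary paths

Let $M$ be a $P_*(\kappa)$-matrix, and put

$$\mathcal F=\{z\ge0:s=Mx+q\},\qquad \mathcal L=\{z:s=Mx\}.$$

We assume that $\mathcal F$ contains a positive vector. Then for each $w>0$ exactly one $z\in\mathcal F$ satisfies $xs=w$ [16, Chapter 4]. The choice $w=\mu\mathbf e$ gives the center $z(\mu)$. The first three lemmas are standard.

**Lemma 1.** *If $z,z'\in\mathcal F$, then $x^Ts'+s^Tx'\le\bar\kappa(x^Ts+x'^Ts')$. In particular,*

$$z'\le\bar\kappa\,(n+x'^Ts'/\mu)\,z(\mu)\qquad\text{for all }\mu>0. \tag{2}$$

*Proof.* Apply Definition 1 to $x-x'$, using $(x_i-x_i')(s_i-s_i')\le x_is_i+x_i's_i'$. For $z=z(\mu)$, the left side of the first inequality equals $\mu\sum_jz_j'/z_j(\mu)$. □

For $z\in\mathcal F$ and $\mu>0$ we put $w=xs/\mu$ and $\delta(z,\mu)=\|w-\mathbf e\|$. We fix

$$\beta=\frac1{16\bar\kappa},\qquad\theta=\frac{\beta}{\lceil\sqrt n\rceil},\qquad\eta=(10\bar\kappa n)^{-4}.$$

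Suppose that $\delta(z,\mu)\le1/2$. Then (2) and $z_jz_{\bar j}\ge\mu/2$ give

$$z\sim_{5\bar\kappa n}z(\mu). \tag{3}$$

Multiplying the entries of such a $z$ by factors in $[1-2n\eta,1+2n\eta]$ changes $\delta$ by at most

$$9n^{3/2}\eta\le\beta/6. \tag{4}$$

**Lemma 2.** *Let $\delta(z,\mu)\le1/2$, $d=(d_x,d_s)$ and $zd\in\mathcal L$. Then*

$$w^T(d_x^2+d_s^2)\le\bar\kappa\,w^T(d_x+d_s)^2,\qquad \|d\|^2\le3\bar\kappa\|d_x+d_s\|^2.$$

*Proof.* Definition 1 and $4d_xd_s\le(d_x+d_s)^2$ give $w^T(d_xd_s)\ge-\kappa\,w^T(d_x+d_s)^2$. This proves the first inequality. The second follows from $1/2\le w_i\le3/2$. □

Hence, for each $a\in\mathbb R^n$, the system

$$zd\in\mathcal L,\qquad d_x+d_s=a \tag{5}$$

has a unique solution. The *Newton step* takes $a=w^{-1}-\mathbf e$ and replaces $z$ by $z(\mathbf e+d)$.

**Lemma 3.** *Let $\delta(z,\mu)\le\beta$ and $\mu'=(1-\theta)\mu$. The Newton step for $\mu'$ gives a positive $z'\in\mathcal F$ with $\delta(z',\mu')\le\beta/3$.*

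*Proof.* Put $w=xs/\mu'$ and $\delta=\delta(z,\mu')$, so that $\delta\le2\beta/(1-\theta)\le32\beta/15$. Lemma 2 gives $w^T(d_x^2+d_s^2)\le2\bar\kappa\delta^2$. Thus $\|d\|^2\le4\bar\kappa\delta^2<1/4$, and $\delta(z',\mu')=\|wd_xd_s\|\le\bar\kappa\delta^2\le\beta/3$. □

For $1\le i\le n$ define

$$\Lambda_i=\{(x_i,s_i):\ z\in\mathcal F,\ x_is_i>0,\ x_js_j=0\text{ for all }j\ne i\}.$$

**Lemma 4.** *For each $\mu>0$, exactly one point $p_i(\mu)\in\Lambda_i$ has coordinate product $\mu$. The curve $p_i$ is nondecreasing and polygonal, with $\ell_i\le2^{n-1}$ pieces, and*

$$p_i(\mu)\sim_{2\bar\kappa n}(x_i(\mu),s_i(\mu)).$$

*Proof.* Consider the points of $\mathcal F$ with $x_is_i=\mu$ and $x_js_j=\epsilon$ for $j\ne i$. By (2) they have a limit point as $\epsilon\to0$, which proves existence.

Take two points of $\mathcal F$ that are complementary outside $i$. Their difference has $\Delta x_j\Delta s_j\le0$ for $j\ne i$, so Definition 1 forces $\Delta x_i\Delta s_i\ge0$. Thus any two points of $\Lambda_i$ are comparable. This gives uniqueness and monotonicity. Continuity follows because the product of the two monotone coordinates is $\mu$.

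Choosing a vanishing member of each pair $j\ne i$ gives one of at most $2^{n-1}$ faces of $\mathcal F$. The projection of such a face is convex and totally ordered, so it lies on a line. Finally, (2) gives $p_i(\mu)\le2\bar\kappa n(x_i(\mu),s_i(\mu))$. The reverse bound follows because both points have product $\mu$. □

**Remark 1.** Suppose that (1) is nondegenerate, that is, each point of $\mathcal F$ has at least $n$ positive entries. By Lemma 1 any two solutions have the same support. They coincide, since otherwise the line through them would contain a feasible point of smaller support.

Start at the solution, increase the zero member of pair $i$, and follow the complementary pivot rule [17]. There is no second solution, so this path ends in a ray. By (2), $x_is_i$ is unbounded on the ray. The path therefore projects onto all of $\Lambda_i$, and $\ell_i$ is at most its number of edges.

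## 3 The new step

We append a coordinate $z_0=1$ and write the equations of (1) as $Az=0$, where $A=[-q,-M,I]$. A *basis* is a set $B\subseteq\{1,\dots,2n\}$ of $n$ indices with $A_B$ nonsingular. Its tableau and its scaled tableau at $z>0$ are

$$\bar T=A_B^{-1}A,\qquad T_{ij}=\bar T_{ij}z_j/z_i\qquad(i\in B,\ 0\le j\le2n).$$

If $z\in\mathcal F$, then $T\mathbf e=0$. We call $B$ *balanced* if all $|T_{ij}|\le4n$. For $z\in\mathcal F$ this holds as soon as $|T_{ij}|\le3$ for $j\ge1$. The exchange argument below is due to Knuth [15].

**Lemma 5.** *For any $z>0$, a basis with $|T_{ij}|\le2$ for all $j\ge1$ can be found from $A$ and the squares $z_j^2$ in $O(n^4)$ rational operations and comparisons.*

*Proof.* Apply Gaussian elimination to columns $1,\dots,2n$, pivoting in each row on the entry of largest scaled absolute value. The resulting basis has $|T_{ij}|\le2^n$ for $j\ge1$. Its scaled determinant is therefore within a factor $n!\,2^{n^2}$ of the largest one in absolute value. An exchange at an entry $|T_{ij}|>2$ more than doubles this absolute value, so $O(n^2)$ exchanges suffice. All comparisons can be made between squares. □

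A *pattern* is a vector $b\in\{0,1,2\}^{2n+1}$ with $b_0=0$ and $b_j+b_{\bar j}=2$ for $j\ge1$. Given $z$, $B$ and $b$, let $z[t]$ be the solution of $Az[t]=0$ with

$$z_j[t]=t^{b_j}z_j\qquad(j\notin B).$$

This curve has degree at most two, and $z[1]=z$. We control it by

$$\omega(t)=\max\{|T_{ij}|\,t^{b_j-b_i}:\ b_i\ne b_j\}.$$

**Lemma 6.** *Let $\delta(z,\mu)\le\beta/2$, $t>0$ and $\omega(1),\omega(t)\le\eta$. Then $z[t]$ is a positive point of $\mathcal F$, and $\delta(z[t],t^2\mu)\le2\beta/3$.*

*Proof.* Write $z[t]=t^bzv$. Then $v_j=1$ for $j\notin B$. For $i\in B$, the equation $T\mathbf e=0$ gives

$$v_i=1+\sum_{j\notin B}T_{ij}(1-t^{b_j-b_i}). \tag{6}$$

Each term of the sum is at most $\eta$ in absolute value, so $|v_i-1|\le2n\eta$. Multiplication by $t^b$ multiplies every product $x_is_i$ by $t^2$. Now apply (4). □

**Algorithm 1.**

*Input:* $\kappa$, $\mu_0>0$ and $z^0\in\mathcal F$ with $\delta(z^0,\mu_0)\le\beta$. Put $(z,\mu)=(z^0,\mu_0)$ and repeat the following outer iteration.

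1. Repeat $\lceil1/\theta\rceil$ times: put $\mu:=(1-\theta)\mu$ and take a Newton step.
2. Solve (5) with $a=\mathbf e$, obtaining $d^a$. Let $b$ be a pattern nearest to $2d^a$. Compute a balanced basis.
3. If $\omega(1)\le\eta$, take the *long step*:
   * if $T_{ij}=0$ whenever $b_i>b_j$, stop and return $z[0]$;
   * otherwise choose $t\in(0,1]$ with $\eta/2\le\omega(t)\le\eta$, and put $(z,\mu):=(z[t],t^2\mu)$.

A suitable $t$ is given by the ratio test

$$t=\max_{b_i>b_j}\big(|T_{ij}|/\eta\big)^{1/(b_i-b_j)}.$$

By Lemmas 3 and 6, the algorithm maintains $\delta\le\beta$. When it stops, $\omega(t)\le\eta$ for all $t\in(0,1]$. Then $z[0]$ is a limit of feasible points whose gaps tend to zero, so it solves (1).

## 4 An estimation for the step size

The next notion replaces the straight-line complexity of [2]. It is used only in the analysis.

**Definition 2.** Let $0<\mu_1<\mu_0$ and $\Gamma\ge1$. A *$\Gamma$-model* on $[\mu_1,\mu_0]$ consists of continuous functions $\hat x_1,\dots,\hat x_n$ with $\hat x_i(\mu)\sim_\Gamma x_i(\mu)$. Each of them is made of finitely many pieces of the form $c$, $c\sqrt\mu$ or $c\mu$, with $c>0$. The *size* $N$ of the model is the total number of pieces.

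Fix such a model, and put $\hat s=\mu/\hat x$ and $\hat z_0=1$. As a function of $\lambda=\frac12\log\mu$, the vector $\log\hat z$ is piecewise linear, and its slope is a pattern.

**Lemma 7.** *The range of $\lambda$ can be cut at no more than $3N$ points, including its ends, so that each resulting interval has the following property. The slope $b$ is constant, and there is a set $C\subseteq\{0,\dots,2n\}$ with $A_C$ nonsingular such that*

$$|(A_C^{-1}A)_{ij}|\,\hat z_j/\hat z_i\le1\qquad\text{for all }i\in C,\ 0\le j\le 2n \tag{7}$$

*throughout the interval.*

*Proof.* Define

$$F(\lambda)=\max_C\Big\{\log|\det A_C|+\sum_{j\in C}\log\hat z_j\Big\}.$$

This function is continuous and piecewise linear, with integer slopes in $[0,2n]$.

A set $C$ that is optimal just to the left of a point is optimal at that point. So the slope of $F$ can fall only at a breakpoint of the model, and by at most $2$ for each $\hat x_i$ that breaks there. The total fall is at most $2(N-n)$. The total rise is therefore at most $2N$, and the slope rises at no more than $2N$ points.

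Cut at these points, at the at most $N-n$ breakpoints, and at both ends. On each interval $F$ and all the functions in the maximum are linear. A set $C$ that is optimal at an interior point is thus optimal throughout. Cramer's rule gives (7). □

Put

$$\Gamma'=5\bar\kappa n\Gamma,\qquad\rho=\log(160n^4\Gamma'^2/\eta).$$

The *core* of an interval of Lemma 7 is the set of its points at distance at least $\rho$ from both ends.

**Lemma 8.** *If Step 2 is entered with $\lambda$ in a core, then Step 3 either stops or moves $\lambda$ below that core.*

*Proof.* Let $b$ and $C$ belong to the interval. Let $B$ be the basis chosen by the algorithm, and define $\omega$ with this $b$. The left side of (7) is a constant multiple of $\exp((b_j-b_i)\lambda)$. So in the core it is at most $\exp(-\rho)$ whenever $b_i\ne b_j$.

Take $t\le1$ with $\lambda+\log t$ in the core, and put $Y=\operatorname{diag}(t^bz)$. By (3), $t^bz\sim_{\Gamma'}\hat z(t^2\mu)$. Define

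$$S=(A_CY_C)^{-1}AY,\qquad R=(A_BY_B)^{-1}AY,\qquad D=\operatorname{diag}(b),\qquad E=SD-D_CS.$$

Here subscripts select principal submatrices of $Y$ and $D$, and columns of the other matrices. We have $R_{ij}=T_{ij}t^{b_j-b_i}$ and

$$|E_{ij}|=|(b_j-b_i)S_{ij}|\le2\Gamma'^2\exp(-\rho).$$

Since $R=R_CS$ and $S=S_BR$, we get $RD=HR+R_CE$ with $H=R_CD_CS_B$. The columns in $B$ give $D_B=H+R_CE_B$. Therefore

$$RD-D_BR=R_C(E-E_BR).$$

The left side has entries $(b_j-b_i)R_{ij}$. It follows that

$$\text{if all }|R_{ij}|\le4n,\quad\text{then}\quad\omega(t)\le40n^4\Gamma'^2\exp(-\rho)=\eta/4. \tag{8}$$

In particular $\omega(1)\le\eta/4$.

Next we show that the algorithm finds $b$. We have $|(Tb)_i|=|\sum_jT_{ij}(b_j-b_i)|\le n\eta$. Subtract $(Tb)_i$ from $b_i$ for each $i\in B$, and call the result $b'$. Then $Tb'=0$ and $b'_0=0$, so $zb'\in\mathcal L$. Lemma 2 applied to $b'-2d^a$ gives

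$$\|b-2d^a\|_\infty\le4\sqrt{\bar\kappa}\,n^{3/2}\eta<1/4.$$

So Step 2 selects $b$, and the long step is taken.

If the algorithm does not stop, its $t$ has $\eta/2\le\omega(t)\le\eta$. The upper bound implies that all $|R_{ij}|\le4n$. If $\lambda+\log t$ were still in the core, the lower bound would contradict (8). □

## 5 Iteration complexity

**Theorem 1.** *Suppose that there is a $\Gamma$-model of size $N$ on $[\mu_1,\mu_0]$. Then Algorithm 1 stops or reaches $\mu\le\mu_1$ within $O(N\log(\bar\kappa n\Gamma))$ outer iterations, that is, within*

$$O\big(\bar\kappa\sqrt n\,N\log(\bar\kappa n\Gamma)\big)$$

*Newton steps. If the same bounds $N$ and $\Gamma$ hold for every $\mu_1\in(0,\mu_0)$, it returns an exact solution within this number of steps.*

*Proof.* Step 1 decreases $\lambda$ by at least $1/2$. So Step 2 is entered at most $4\rho+1$ times within distance $\rho$ of each cut point. By Lemma 8 it is entered at most once in each core. This gives at most $3N(4\rho+2)+1$ outer iterations.

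For the last assertion, note that the run does not depend on $\mu_1$. If it had not stopped, its positive parameter $\mu$ would be at most every $\mu_1>0$. □

We build models from pieces similar to the tropical segments of [1]. For $\mu<\mu'$ put $p=p_i(\mu)$ and $p'=p_i(\mu')$, and consider the two *elbows*

$$\{\max(p,tp'):0\le t\le1\},\qquad\{\min(rp,p'):r\ge1\}.$$

Each joins $p$ to $p'$ and consists of an axis-parallel segment and a segment of a ray from the origin. When an elbow is parametrized by the coordinate product, its first coordinate has at most two pieces of the kind allowed in Definition 2.

If a point $\hat p$ has coordinate product $\nu$, then

$$\hat p\sim_cp''\text{ for some }p''\in\Lambda_i\quad\Longrightarrow\quad\hat p\sim_cp_i(\nu). \tag{9}$$

Indeed, $p_i(\nu)$ is comparable with $p''$, which gives one of the two inequalities. Equality of the products gives the other.

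**Theorem 2.** *Algorithm 1 solves (1) exactly in*

$$O\big(\bar\kappa\sqrt n\,(\ell_1+\dots+\ell_n)\log(\bar\kappa n)\big)$$

*Newton steps.*

*Proof.* For each $i$, cut $[\mu_1,\mu_0]$ at the breakpoints of $p_i$, and use the first elbow on each part. Since $p\le p'$,

$$\max(p,tp')\sim_2(1-t)p+tp'. \tag{10}$$

The right side lies in $\Lambda_i$. By (9) and Lemma 4 we obtain a $4\bar\kappa n$-model of size at most $2\sum_i\ell_i$. Apply Theorem 1. □

**Theorem 3.** *Let $0<\gamma\le1$ and $0<\mu_1<\mu_0$. Suppose that a polygonal curve with $K$ segments lies in $\{z\in\mathcal F:xs\ge\gamma(x^Ts/n)\mathbf e\}$, and joins a point with $x^Ts\ge n\mu_0$ to a point with $x^Ts\le n\mu_1$. Then Algorithm 1 stops or reaches $\mu\le\mu_1$ within $O(\bar\kappa n^{3/2}K\log(\bar\kappa n/\gamma))$ Newton steps.*

*Proof.* By (2) and Lemma 4, each positive point of the curve satisfies $(x_i,s_i)\sim_cp_i(x^Ts/n)$, where $c=4\bar\kappa^2n^2/\gamma$.

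The ranges of $x^Ts/n$ on the segments are intervals that cover $[\mu_1,\mu_0]$. So we can cut $[\mu_1,\mu_0]$ into at most $K$ parts $[\mu,\mu']$, each with points $z,z'$ on a common segment whose gaps are $n\mu$ and $n\mu'$. The $i$th pair of $(1-t)z+tz'$ is within a factor $c$ of a point of $\Lambda_i$. By (10), it is also within a factor $2c$ of $\max(p,tp')$. By (9) and Lemma 4, the first elbows form a $4\bar\kappa nc^2$-model of size at most $2nK$. Apply Theorem 1. □

The method of [7] produces such a curve under any step-size rule that keeps its barrier function $O(n)$ along each step. Its kernel grows at least like $1/t$ at zero and $t^2$ at infinity, so $\gamma=\Omega(n^{-3})$.

A *circuit* of $\mathcal L$ is a nonzero vector of $\mathcal L$ with minimal support. Define

$$\chi(M)=\max\left|\frac{g_jh_k}{g_kh_j}\right|,$$

where $g,h$ range over circuits and $j,k$ over indices in both supports. This number is unchanged by positive row and column scalings of $M$. If $M$ is integral and its minors are at most $\Delta\ge1$ in absolute value, then $\chi(M)\le\Delta^2$.

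**Theorem 4.** *Algorithm 1 solves (1) exactly in $O\big(\bar\kappa n^{5/2}\log(\bar\kappa n\chi(M))\big)$ Newton steps, whatever $q$ and $\mu_0$ are.*

*Proof.* Write $p_i=(\xi_i,\xi_{\bar i})$, $\chi=\chi(M)$ and $c=(10\bar\kappa n)^6\chi$. Let $z^*$ solve (1). For each index $k$, let $\mathcal C_k$ consist of $z_k^*$ and the numbers $z_j^*\max_h|h_k/h_j|$ for $j\ne k$. Here $h$ ranges over the circuits containing $j$ and $k$, and $j$ is omitted if there are none.

We claim that for each $\mu$ there is $a\in\mathcal C_k\cup\{\infty\}$ with

$$\xi_k(\mu)<ca,\qquad c\,\xi_k(r^2\mu)\ge\min\{r\xi_k(\mu),a\}\quad\text{for all }r\ge1. \tag{11}$$

Put $z=z(\mu)$. If $z_k\le2z_k^*$, take $a=z_k^*$ and use (2) and Lemma 4.

Otherwise write $z-z^*$ as a sum of at most $2n$ circuits that agree with it in sign. One of them, $h$, has $h_k\ge z_k/(4n)$ and $-z^*\le h\le z$. Put $R=\min\{z_j^*/|h_j|:h_j<0\}\ge1$. Let $a$ be the element of $\mathcal C_k$ given by a minimizing $j$, and let $R=a=\infty$ if $h\ge0$. Then $Rh_k\le a\le\chi Rh_k$, and in particular $z_k\le4na$.

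The point $z'=z^*+\min\{r,R\}h$ is feasible. By (2) we have $z'\le2\bar\kappa nr\,z$, so its gap is at most $4\bar\kappa^2n^3r^2\mu$. A second use of (2) gives

$$5\bar\kappa^3n^3z_k(r^2\mu)\ge z_k'\ge\min\{rz_k/(4n),\,a/\chi\}.$$

Lemma 4 now yields (11).

Fix $i$. By monotonicity, we can cut $[\mu_1,\mu_0]$ into at most $4n+1$ parts on which no function $\xi_k-ca$, with $k\in\{i,\bar i\}$ and $a\in\mathcal C_k$, takes both signs. On a part $[\mu,\mu']$, the number $a$ of (11) satisfies $\xi_k(\mu')\le ca$. Hence

$$c^2p_i(r^2\mu)\ge\min(rp,p').$$

While $rp\le p'$, equality of products gives $rp\sim_{c^2}p_i(r^2\mu)$. After that, one coordinate of the second elbow stays at its final value. By monotonicity, the same coordinate of $p_i$ stays within a factor $c^2$ of this value. The second elbows thus form a $2\bar\kappa nc^2$-model of size $O(n^2)$, and Theorem 1 applies. □

## 6 Rational arithmetic

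The centers have entries of order $\sqrt\mu$, while a strongly polynomial algorithm [11] may use only rational operations and comparisons. We therefore store the squares of the entries.

**Proposition 1.** *Let $\kappa=0$, and let $M,q,z^0,\mu_0$ be rational with total encoding length $L$. Algorithm 1 has a variant that satisfies Theorems 1–4 and returns a rational solution. Each step uses $n^{O(1)}$ rational operations and comparisons. The numbers in the first $k$ steps have length polynomial in $L$ and $k$.*

*Proof.* *Rounding.* After each step we will know a rational vector $\zeta$ with $\zeta_0=1$ and $\sqrt\zeta\sim_{1+\eta^2}z$. Initially $\zeta=(z^0)^2$. Apply Lemma 5 to $\sqrt\zeta$. The unscaled tableaux can be computed in strongly polynomial time [11].

Now replace $z$ by the feasible point whose nonbasic entries are exactly $\sqrt{\zeta_j}$. This point is represented by $(B,\zeta)$. Its entries have changed by a relative amount of at most $3n\eta^2$. So $B$ is balanced, and by (4) $\delta$ grows by at most $\beta/6$. The hypotheses of Lemmas 3 and 6 remain valid.

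*Newton steps.* The numbers $\bar T_{ij}\sqrt{\zeta_j/\zeta_i}$ and $\sqrt{\zeta_i\zeta_{\bar i}}/\mu$ are $O(n)$, and have known signs and rational squares. Bisection finds each of them to any prescribed absolute error $n^{-O(1)}$ in $O(\log n)$ operations. From them we obtain $z/\sqrt\zeta$, $T$ and $w$ to such an error.

System (5) reads $Td=0$, $d_0=0$, $d_x+d_s=a$. Its inverse has norm $O(1)$: a right-hand side in $Td=r$ can be absorbed in the basic entries of $d$, and then Lemma 2 applies. So $d$ and $d^a$ are also available to any error $n^{-O(1)}$. Since $\|d\|<1/2$, the next $\zeta$ is obtained by multiplying each $\zeta_j$ by a dyadic number with $O(\log n)$ bits.

*Structure at a long step.* We take the long step when the value of $\omega(1)$, computed to absolute error $\eta/100$, is at most $0.6\eta$. Lemma 8 is unaffected, because its proof gives $\omega(1)\le\eta/4$ and $\|b-2d^a\|_\infty<1/4$.

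Suppose that the step is taken. Join $i$ and $j$ by an edge if $|T_{ij}|>\eta$. Then $b$ is constant on the components of this graph. Let $d$ be constant on components, with $d_0=0$ and $\|d\|_\infty\le1$. From $T\mathbf e=0$ we get $\|Td\|_\infty\le4n\eta$. Correcting the basic entries of $d$ and using $\kappa=0$, we obtain

$$w^T(d_xd_s)\ge-18n^2\eta>-\frac1{24n}. \tag{12}$$

This has two consequences.

* Every component $K$ with $b=0$ contains the index $0$. Otherwise take $d=1$ on $K$, $d=-1$ where $b=2$, and $d=0$ elsewhere. The left side of (12) would be at most $-1/2$.
* Every component $K$ with $b=1$ contains a pair $l,\bar l$. Otherwise take $d=1$ on $K$, $d=-1/(6n)$ on the other indices with $b=1$, and $d=0$ elsewhere. The left side of (12) would be at most $-1/(12n)+1/(24n)$.

*Computing the long step.* Put $c_j=z_j\mu^{-b_j/2}$. Then

$$c_j=\frac{z_j}{z_0}\ \ (b_j=0),\qquad c_j\sim_2\frac{z_0}{z_{\bar j}}\ \ (b_j=2),\qquad c_j^2\sim_2\frac{z_j}{z_l}\frac{z_j}{z_{\bar l}}\ \ (b_j=1).$$

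Here $l,\bar l$ is a pair in the component of $j$. Each ratio on the right joins two indices of one component.

We can find a connecting path among the entries whose computed value $|T_{ij}|$ exceeds $\eta/2$. Along such a path, the ratio is within a factor $(3/\eta)^{2n}$ of a product of at most $2n$ numbers $|\bar T_{ij}|^{\pm1}$. Start from these products and perform $O(n\log n)$ bisection steps, comparing squares. This gives rational approximations, with any prescribed relative error $n^{-O(1)}$, to $c_j$ for even $b_j$ and to $c_j^2$ for $b_j=1$. Their lengths are polynomial in $L$, *independently of the earlier steps*.

If the algorithm does not stop, use these approximations to evaluate

$$\mu_+=\max_{b_i>b_j}\left(\frac{4|\bar T_{ij}|c_j}{3\eta\,c_i}\right)^{2/(b_i-b_j)}.$$

The result is rational: if $b_i-b_j=1$ only squares occur, and otherwise $b_i$ and $b_j$ are even. The number $t=\sqrt{\mu_+/\mu}$ satisfies $t<1$ and $\eta/2\le\omega(t)\le\eta$.

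We have $z_j[t]^2=c_j^2\mu_+^{b_j}v_j^2$. The terms of (6) are bounded and their squares are known to high relative accuracy, so bisection approximates $v$. This gives the new $\zeta$. Both $\zeta$ and $\mu_+$ have length polynomial in $L$.

If the algorithm stops, set each nonbasic $z_j$ with $j\ge1$ to the approximation of $c_j$ when $b_j=0$, and to zero otherwise. Solve for the basic entries. Those with $b_i>0$ vanish by the stopping test, and those with $b_i=0$ are positive by (6). This is a rational solution of (1). □

## 7 Quadratic programs with two nonzeros per column

Consider the problem

$$\min\ f(y)=c^Ty+\tfrac12\sum_{j=1}^na_jy_j^2\quad\text{subject to}\quad Gy=g,\ y\ge0, \tag{13}$$

where $a\ge0$ and each column of $G$ has at most two nonzeros. Upper bounds can be included. To do so, add a row $y_j+y_j'=u_j$ and use it to eliminate $y_j$ from one other row.

To build a model of polynomial size we use *generalized networks* with $m$ arcs. A flow $\varphi_e\ge0$ entering arc $e$ arrives at its head as $\gamma_e\varphi_e$, where $\gamma_e>0$ is the gain. Each arc is either uncapacitated, or has a *class* $b\in\{0,1,2\}$ and a capacity $u_e\mu^{b/2}$ with $u_e>0$.

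The gain $\gamma(P)$ of a walk $P=e_1\cdots e_r$ is the product of its arc gains. The *worth* of a capacitated position $l$ is $u_{e_l}\gamma_{e_l}\cdots\gamma_{e_r}$. Let $\operatorname{cap}_b(P)$ be the least worth in class $b$, or $\infty$ if the class is absent. The most that $P$ can deliver, with each traversal of an arc within capacity, is

$$\operatorname{val}(P)=\min_b\operatorname{cap}_b(P)\mu^{b/2}.$$

The *profile* of $P$ is the vector $(\operatorname{cap}_0(P),\operatorname{cap}_1(P),\operatorname{cap}_2(P),\gamma(P))$.

The exchange of subwalks in the next proof follows the patching idea of [5], where two classes occur. With three classes, the exchanges in adjacent subwalks interact.

**Lemma 9.** *Among the walks with given ends and exactly $r\le m$ arcs, at most $(m^2+1)^3$ profiles are coordinatewise maximal.*

*Proof.* For each class occurring in a walk, mark one position of least worth. There are at most $(m^2+1)^3$ choices of the marked positions and their arcs. It suffices to show that two maximal walks with the same choice have the same profile.

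Write them as $P=P_0e_1P_1\cdots e_kP_k$ and $P'=P_0'e_1P_1'\cdots e_kP_k'$, where $e_1,\dots,e_k$ now denote the $k\le3$ marked arcs. Put $\gamma_l=\gamma(P_l)$ and $\gamma_l'=\gamma(P_l')$. We claim that $\gamma_l<\gamma_l'$ is impossible if

$$\prod_{h=i}^{l-1}\gamma_h\le\prod_{h=i}^{l-1}\gamma_h'\quad(1\le i\le l),\qquad\prod_{h=l+1}^{i-1}\gamma_h\ge\prod_{h=l+1}^{i-1}\gamma_h'\quad(l<i\le k). \tag{14}$$

Indeed, replace $P_l$ by $P_l'$ in $P$. The total gain increases, and no position outside this subwalk loses worth. Consider a position of $P_l'$ in the class of $e_i$. By (14), the ratio of its worth to that of $e_i$ is at least the same ratio in $P'$, which is at least $1$. So no $\operatorname{cap}_b$ decreases, contradicting the maximality of $P$. The claim also holds with $P$ and $P'$ interchanged.

Let $k=3$. Then (14) reads $\gamma_2\ge\gamma_2'$ for $l=1$, and $\gamma_1\le\gamma_1'$ for $l=2$. If $\gamma_1<\gamma_1'$, the case $l=2$ gives $\gamma_2\ge\gamma_2'$, and the case $l=1$ then gives a contradiction. By symmetry $\gamma_1=\gamma_1'$, and then $\gamma_2=\gamma_2'$. For $k=2$, condition (14) is void for $l=1$, so $\gamma_1=\gamma_1'$.

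Thus for every $k$ the inner subwalks have equal gains. Then (14) holds for $l=0$ and $l=k$ as well. All the gains agree, and so do the profiles. □

A *max–min expression* is one built by maxima and minima from terms $c\mu^{b/2}$, with $c\in[0,\infty]$ and $b\in\{0,1,2\}$.

**Lemma 10.** *Let $e^*$ be an uncapacitated arc of gain $1$ from $o'$ to $o\ne o'$. Let $\nu(\mu)$ be the supremum of $\varphi_{e^*}$ over the circulations that respect the capacities. Then $\nu$ is within a factor $6m^2$ of a max–min expression with $m^{O(1)}$ terms.*

*Proof.* All walks below have at most $m$ arcs, and empty maxima are zero. Define

$$W=\max_{C,P}\ \min\{\operatorname{val}(P),\ \gamma(P)(1-1/\gamma(C))\operatorname{val}(C)\}.$$

Here $C$ is a closed walk of gain above $1$, and $P$ is a possibly empty walk from the base point of $C$ to $o'$. Thus $W$ is the amount that one such pair can generate at $o'$. Next define

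$$V=\max\Big\{W,\ \max_P\min\Big\{\operatorname{val}(P),\frac W{1-\gamma(P)}\Big\}\Big\}.$$

Here $P$ runs from $o$ to $o'$, and the fraction is read as $\infty$ when $\gamma(P)\ge1$.

Both formulas are monotone in the profiles. By Lemma 9, $V$ is a max–min expression with $m^{O(1)}$ terms. Let $V'$ be the same quantity for the reversed network. In that network arc $e$ has gain $1/\gamma_e$, its flow and capacity are multiplied by $\gamma_e$, and $o,o'$ exchange roles. We compare $\nu$ with $\min\{V,V'\}$.

Take a feasible circulation with $\varphi_{e^*}=\vartheta>0$, and delete $e^*$. By the decomposition theorem for generalized flows [9], the rest is a sum of at most $m$ nonnegative flows. Each is of one of the following kinds:

* a flow on a path from $o$ to $o'$;
* a flow generated on a cycle and sent along a path to $o'$;
* a flow sent along a path from $o$ and absorbed on a cycle;
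* a circulation.

Let the flows of the first kind use paths $P_j$ and take amounts $\alpha_j$ from $o$. Comparing the balances at $o$ and $o'$ shows that $\sum_j\alpha_j(1-\gamma(P_j))$ is at most the total delivery of the second kind. Each flow of the second kind delivers at most $W$. If $\gamma(P_j)>1$, the closed walk $e^*P_j$ shows that $\alpha_j(\gamma(P_j)-1)\le W$. Hence $\alpha_j(1-\gamma(P_j))\le mW$ for every $j$.

Some flow delivers at least $\vartheta/m$ to $o'$. If it is of the second kind, then $W\ge\vartheta/m$. If it uses $P_j$, then $\operatorname{val}(P_j)\ge\vartheta/m$, and also $\alpha_j\ge\vartheta/m$ when $\gamma(P_j)<1$. In all cases $V\ge\vartheta/m^2$. By symmetry $V'\ge\vartheta/m^2$.

Conversely, let $\vartheta\le\min\{V,V'\}$ be finite. There is a flow $\varphi$ that delivers $\vartheta$ to $o'$, takes $\alpha\vartheta$ from $o$ for some $\alpha\in[0,1]$, and is conserved elsewhere. If $\vartheta\le W$, use a generating pair. Otherwise use a walk $P$ attaining $V$; if $\gamma(P)<1$, supply the shortfall $(1-\gamma(P))\vartheta\le W$ by a generating pair. At most three walks are used, so capacities are exceeded by a factor of at most $3m$.

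Likewise $V'$ gives a flow $\varphi'$ that takes $\vartheta$ from $o$ and delivers $\alpha'\vartheta$ to $o'$, with $\alpha'\in[0,1]$. Take $\varphi$ if $\alpha=1$, and otherwise take

$$\frac{(1-\alpha')\varphi+(1-\alpha)\varphi'}{1-\alpha\alpha'}.$$

Both coefficients lie in $[0,1]$, and this flow takes and delivers exactly $\vartheta$. Adding $\vartheta$ on $e^*$ and dividing by $6m$ gives a feasible circulation. So $\nu\ge\vartheta/(6m)$. □

Suppose that $G$ has full row rank. The optimality conditions of (13) are

$$Gy=g,\qquad s=c+ay-G^T\pi,\qquad (y,s)\ge0,\qquad ys=0.$$

Eliminate $\pi$, and exchange the names of $y_j$ and $s_j$ on a column basis of $G$. This gives a problem (1) with $\kappa=0$. The exchange does not affect the size of a model.

**Lemma 11.** *If this LCP has a positive feasible point, then on every interval $[\mu_1,\mu_0]$ it has an $n^{O(1)}$-model of size $n^{O(1)}$.*

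*Proof.* Let $(y^*,s^*)$ be a solution. For feasible $y^*+h$,

$$f(y^*+h)-f(y^*)=\sum_j\big(s_j^*h_j+\tfrac12a_jh_j^2\big),$$

and all terms on the right are nonnegative. Define

$$\nu_k(\mu)=\sup\{h_k:\ Gh=0,\ h\ge-y^*,\ s^*h\le\mu\mathbf e,\ ah^2\le\mu\mathbf e\}.$$

Convexity gives $f(y)\ge f(y(\mu))+s(\mu)^Ty-n\mu$ for feasible $y$. Taking $y=y^*$ shows that $h=(y(\mu)-y^*)/(2n)$ is admissible above. Taking $y=y^*+h$ for admissible $h$ gives $y_k^*+\nu_k(\mu)\le\frac52n\,y_k(\mu)$. Therefore

$$y_k(\mu)\sim_{3n}\max\{y_k^*,\nu_k(\mu)\}. \tag{15}$$

Split each $h_j$ into its positive and negative parts, and omit the negative part of $h_k$. Each new variable is nonnegative and has at most two upper bounds of the form $u\mu^{b/2}$. Delete the variables with a zero bound.

We now use the doubling of Hochbaum [12]. Create nodes $(i,+)$ and $(i,-)$ for each row $i$. Write each column as the sum of a nonzero entry $\alpha$ in a row $i$ and a nonzero entry $\alpha'$ in a row $i'$, allowing $i=i'$. Give the column two arcs. Per unit of the variable, the first takes $|\alpha|$ from $(i,-\operatorname{sgn}\alpha)$ and delivers $|\alpha'|$ to $(i',\operatorname{sgn}\alpha')$. The second is defined with $(i,\alpha)$ and $(i',\alpha')$ interchanged. Both arcs inherit the bounds of the variable.

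Running both arcs at the level of the variable turns a kernel vector into a circulation. Averaging the two levels turns a circulation into a kernel vector. So $\nu_k$ is within a factor $2$ of the largest level of one arc of $h_k$.

Subdivide arcs so that each has at most one capacity, and insert an arc $e^*$ at the tail of that arc of $h_k$. The network has $O(n)$ arcs. By Lemma 10 and (15), $y_k(\mu)$ is within a factor $n^{O(1)}$ of a max–min expression with $n^{O(1)}$ terms. This expression is therefore positive and finite, and it is continuous. It changes pieces only where two distinct terms cross, which happens at most once for each pair. □

**Theorem 5.** *There is a strongly polynomial algorithm that, given (13) with integer data, finds an optimal solution with its multipliers or reports that none exists. The same holds for minimizing a separable convex quadratic function subject to linear inequalities with at most two variables each, again with integer data.*

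*Proof.* Let $U$ be an integer exceeding the absolute values of all minors of the linear optimality system of (13), including its right-hand side. Hadamard's inequality provides such a $U$ in strongly polynomial time. Consider

$$\min\ f(y)+U\mathbf e^T(y^++y^-)\quad\text{subject to}\quad Gy+y^+-y^-=g,\quad y+y'=U\mathbf e,\quad y,y',y^\pm\ge0.$$

Its constraint matrix has full row rank. After the row operations described below (13), it has at most two nonzeros per column.

Take

$$y=y'=\tfrac U2\mathbf e,\qquad y^\pm=\tfrac{\mu_0}U\mathbf e\pm\tfrac12(g-Gy),$$

with multipliers $0$ and $-2\mu_0/U$ for the two groups of equations. The dual slacks of $y$, $y'$ and $y^\pm$ are $\nabla f(y)+2\mu_0\mathbf e/U$, $2\mu_0\mathbf e/U$ and $U\mathbf e$. Each complementary product differs from $\mu_0$ by a number independent of $\mu_0$. Choose $\mu_0$ to be $1$ plus $16$ times the sum of the absolute values of these numbers. Then the point is positive and $\delta\le\beta$.

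By Lemma 11, Theorem 1 and Proposition 1, we solve the auxiliary problem exactly. The number of rational operations is polynomial in the dimensions, and all numbers have polynomial length.

If (13) has an optimum, its optimality system has a basic solution with $|y_j|,|\pi_i|<U$. This extends to a solution of the auxiliary LCP in which $y'$ and the dual slacks of $y^\pm$ are positive. By Lemma 1, every solution of that LCP then has $y^\pm=0$ and zero dual slack for $y'$. Conversely, a solution with these two properties satisfies the optimality conditions of (13). Testing the two properties therefore proves the first assertion.

For the second, consider $\min\{c^T\pi+\frac12\sum_ia_i\pi_i^2:G^T\pi\le g\}$, where $G$ has at most two nonzeros per column. Apply the first assertion to

$$\min\ g^Ty+\tfrac12\sum_ia_i\big((v_i^+)^2+(v_i^-)^2\big)\quad\text{subject to}\quad Gy+a(v^+-v^-)=-c,\quad y,v^\pm\ge0.$$

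With multiplier $\pi$, its optimality conditions give $a(v^+-v^-)=a\pi$. They reduce to

$$Gy+a\pi+c=0,\qquad y\ge0,\qquad g-G^T\pi\ge0,\qquad y(g-G^T\pi)=0.$$

These are exactly the optimality conditions of the problem in $\pi$. □

## 8 Concluding remarks

We added a parabolic step to a standard path-following method for $P_*(\kappa)$-LCPs. From a nearly central starting point, the number of reductions of $\mu$ is then governed by the number of pieces $c$, $c\sqrt\mu$ and $c\mu$ needed to approximate the central path. We bounded this number by pivot paths, by polygonal curves in wide neighborhoods, and in terms of the matrix alone. For separable convex quadratic programs with two nonzeros per column it is polynomial, which gives a strongly polynomial algorithm.

The comparison in Theorem 2 is with the $n$ paths of Remark 1. It is not a comparison with Lemke's method for an arbitrary covering vector. The number of outer iterations depends only logarithmically on $\bar\kappa$, but each outer iteration takes $O(\bar\kappa\sqrt n)$ Newton steps. It would be natural to combine the long step with the faster inner loop of [18]. We have not optimized the exponent in Theorem 5 or tested the method numerically.

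## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. **2** (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, *Interior point methods are not worse than Simplex*, Proc. FOCS, 2022; arXiv:2206.08810.

[3] Y.Q. Bai, M. El Ghami and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. **15** (2004) 101–128.

[4] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, Math. Program. **204** (2024) 135–206.

[5] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, *A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column*, Proc. STOC, 2024.

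[6] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, *Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time*, arXiv:2610.26073, 2026.

[7] S. Fathi-Hafshejani, H. Mansouri and M.R. Peyghami, *An interior-point algorithm for $P_*(\kappa)$-linear complementarity problem based on a new trigonometric kernel function*, J. Math. Model. **5** (2017) 171–197.

[8] A. Frank and É. Tardos, *An application of simultaneous diophantine approximation in combinatorial optimization*, Combinatorica **7** (1987) 49–65.

[9] A.V. Goldberg, S.A. Plotkin and É. Tardos, *Combinatorial algorithms for the generalized circulation problem*, Math. Oper. Res. **16** (1991) 351–381.

[10] F. Granot and J. Skorin-Kapov, *Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm*, Math. Program. **46** (1990) 225–236.

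[11] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[12] D.S. Hochbaum, *Monotonizing linear programs with up to two nonzeroes per column*, Oper. Res. Lett. **32** (2004) 49–58.

[13] T. Illés, J. Peng, C. Roos and T. Terlaky, *A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems*, SIAM J. Optim. **11** (2000) 320–340.

[14] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica **4** (1984) 373–395.

[15] D.E. Knuth, *Semi-optimal bases for linear dependencies*, Linear Multilinear Algebra **17** (1985) 1–4.

[16] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

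[17] C.E. Lemke, *Bimatrix equilibrium points and mathematical programming*, Management Sci. **11** (1965) 681–689.

[18] H. Ma, L.A. Végh and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[19] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, Princeton, 2002.

[20] J. Stoer, M. Wechs and S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Math. Oper. Res. **23** (1998) 832–862.

[21] S.A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program. **74** (1996) 79–120.

[22] L.A. Végh, *A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives*, SIAM J. Comput. **45** (2016) 1729–1761.
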